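\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\square$\medskip}
\newcommand{\dd}{\,{\rm d}}

\begin{document}
\title{How far from normal can a density be when its likelihood ratios are convex for all but small shifts?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacobovic and Kella proved that a positive density $f$ is Gaussian once $f(x+y)/f(x)$ is convex in $x$ for all $y$. They noted that on the real line this fails if convexity is required only for $|y|\ge\epsilon$. We measure the failure. Consider the positive univariate densities which meet the weaker requirement with $\epsilon$ equal to $\delta$ standard deviations. The supremum of their relative entropies, each taken with respect to the normal density with the same mean and variance, is $\delta^2/12+O(\delta^3)$ as $\delta\downarrow0$, and it is finite if and only if $\delta\le2$. When convexity is assumed just for $y=\pm\epsilon$, the Kolmogorov distance from normality is still below $0.9\,\delta$, and the optimal bounds on the skewness and on the moment generating function are given by the Poisson distribution.
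\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} 62E10, 62E17, 60E15.

\section{Introduction}
A characterization of the normal distribution is called stable if a distribution which nearly has the characterizing property is nearly normal. For background on such questions see \cite{klr73} and, for stability in relative entropy, \cite{bcg15}. This note concerns the characterization of Jacobovic and Kella \cite{jk22}, according to which the Gaussian densities are the only positive densities $f$ with $f(x+y)/f(x)$ convex in $x$ for all $y$. Remark~4 of \cite{jk22} shows that on the line the small shifts cannot be left out: the density proportional to $e^{-x^4}$ has convex likelihood ratios for all $|y|\ge\sqrt6$. That example does not tell how much of the conclusion is lost, and we know of no earlier bound on this loss.

Say that a positive univariate density has \emph{gap} $\epsilon$ if its likelihood ratios are convex for all $|y|\ge\epsilon$. Its standard deviation $\sigma$ is then finite, and the relevant parameter is $\delta=\epsilon/\sigma$. Theorem~\ref{t1} shows that the two shifts $\pm\epsilon$ already place the distribution within $0.9\,\delta$ of a normal one in Kolmogorov distance, and that they confine its standardized moment generating function between those of a Poisson distribution and its reflection. For densities with gap $\epsilon$, Theorem~\ref{t2} shows that the worst relative entropy from normality is $\delta^2/12+O(\delta^3)$, and constructs densities which attain this value. Theorem~\ref{t3} locates the point at which control in relative entropy ends. Up to and including a gap of two standard deviations, the standardized densities are uniformly bounded. With any larger gap they can approach a two point distribution. No smoothness, log-concavity or moment condition is assumed.

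Several of the tools are borrowed. The proof of Theorem~\ref{t1} starts with a sign change argument of the type found in \cite{kn63}. The inequality which results is exploited through the zero bias transformation of \cite{gr97}, in the way that bounded zero bias couplings are used in \cite[Theorem~5.1]{cgs11} and \cite{gi14}. Theorem~\ref{t2} uses a Hermite expansion of the relative entropy, whose leading term, the squared skewness divided by $12$, is familiar from the entropic central limit theorem \cite{bcg13}. Finally, on the integers the hypothesis of Theorem~\ref{t1} becomes a pair of cubic inequalities which Hillion and Johnson \cite{hj16} established for sums of independent Bernoulli variables. We obtain a Berry--Esseen bound for every nondegenerate distribution on an interval of integers which satisfies them.

\section{Main results}
Throughout, $f:\mathbb{R}\to(0,\infty)$ is Borel with integral $1$, and $X$ is a random variable with density $f$, mean $\mu$ and variance $\sigma^2$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Put $V=-\log f$ and, for $y>0$,
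\begin{equation}
u_y(x)=V(x+y/2)-V(x-y/2)\,.
\end{equation}
Thus $f(x+y)/f(x)$ and $f(x-y)/f(x)$ are translates of $e^{-u_y}$ and $e^{u_y}$.

\begin{lemma}\label{l1}
Let $y>0$ and $u=u_y$. The two ratios $f(x\pm y)/f(x)$ are convex in $x$ if and only if $u$ has a locally Lipschitz derivative and $|u''|\le(u')^2$ almost everywhere. In this case $u'>0$, the function $1/u'$ is $1$-Lipschitz, $u(x)\to\pm\infty$ as $x\to\pm\infty$, and $Ee^{tX}<\infty$ for all real $t$. Moreover, if $u(0)=0$, $\beta\ge0$ and $1/u'(\beta)\le\tau$, then
\begin{equation}\label{growth}
e^{u(\theta)}\ge1+\theta/\tau\qquad\text{for all }\theta\ge\beta\,.
\end{equation}
\end{lemma}

\begin{proof}
If $e^u$ and $e^{-u}$ are convex, then $u$ is locally Lipschitz, its right derivative is locally of bounded variation, and the measures
\[
e^{\mp u}(e^{\pm u})''=\pm u''+(u')^2
\]
are nonnegative. Hence $u''$ is a locally bounded function with $|u''|\le(u')^2$. The same formula gives the converse.

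By Gronwall's inequality, $u'$ vanishes either everywhere or nowhere. If $u'\le0$ everywhere, then for each $x$ the sequence $(f(x+ky))_{k\in\mathbb{Z}}$ is log-convex and therefore not summable. This contradicts $\int_0^y\sum_kf(x+ky)\dd x=1$. So $u'>0$ and $|(1/u')'|\le1$. In particular $u'(x)\ge1/(|x|+1/u'(0))$, which gives the limits of $u$. It follows that $f(x\pm y)/f(x)\to0$ as $x\to\pm\infty$. The ratio test, applied to the integrals of $e^{tx}f(x)$ over consecutive intervals of length $y$, now gives $Ee^{tX}<\infty$. Finally,
\[
u(\theta)\ge\int_0^\theta\frac{{\rm d}t}{\tau+|t-\beta|}
=\log\Big(1+\frac\beta\tau\Big)+\log\Big(1+\frac{\theta-\beta}\tau\Big)\ge\log\Big(1+\frac\theta\tau\Big)\,,
\]
which is (\ref{growth}).
\end{proof}

Reflecting $f$ gives a version of (\ref{growth}) for negative $\theta$, which we also use. The first theorem involves two shifts only.

\begin{theorem}\label{t1}
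Let $\epsilon>0$ and assume that both ratios $f(x\pm\epsilon)/f(x)$ are convex in $x$. Put $W=(X-\mu)/\sigma$ and $\delta=\epsilon/\sigma$. Then:
\begin{description}
\item{\rm(i)} $|EW^3|\le\delta$.
\item{\rm(ii)} For every real $t$,
\[
\frac{e^{-\delta|t|}-1+\delta|t|}{\delta^2}\le\log Ee^{tW}\le\frac{e^{\delta|t|}-1-\delta|t|}{\delta^2}\,.
\]
\item{\rm(iii)} $\sup_x|P(W\le x)-\Phi(x)|\le\big(\frac12+\frac1{\sqrt{2\pi}}\big)\delta<0.9\,\delta$.
\end{description}
The bounds in {\rm(i)} and {\rm(ii)} are best possible for every $\delta>0$ and every $t$.
\end{theorem}

\begin{proof}
We may assume that $X=W$ and $\epsilon=\delta$. We claim that every convex $g$ of at most exponential growth satisfies
\begin{equation}\label{stein}
E\,\frac{g(W)-g(W-\delta)}{\delta}\le E\,Wg(W)\le E\,\frac{g(W+\delta)-g(W)}{\delta}\,.
\end{equation}
For $y=\pm\delta$ the function $r(x)=f(x-y)/f(x)-1-yx$ is convex, and
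\[
E\,r(W)g(W)=E\big(g(W+y)-g(W)-yWg(W)\big)\,.
\]
We have to show that this is nonnegative. It is zero when $g$ is affine. Hence, unless $r\equiv0$, the set $\{r<0\}$ is a nonempty open interval other than $\mathbb{R}$. If it were a half-line with endpoint $a$, then $(W-a)r(W)$ would have constant sign and mean zero, which is impossible. So it is a bounded interval $(a,b)$. Let $\ell$ be the affine function which agrees with $g$ at $a$ and $b$. Then $r\cdot(g-\ell)\ge0$ everywhere, and (\ref{stein}) follows.

The choice $g(x)=x^2$ gives (i). The choice $g(x)=e^{tx}$ gives
\[
\frac{1-e^{-\delta t}}\delta\le\frac{\rm d}{{\rm d}t}\log Ee^{tW}\le\frac{e^{\delta t}-1}\delta\,.
\]
Integration proves (ii) for $t\ge0$. For $t<0$ replace $W$ by $-W$.

For (iii), let $W^*$ have the zero bias distribution of $W$ \cite{gr97}. Its density is $E\,W1_{\{W>x\}}\le E|W|/2\le1/2$, and $Eg'(W^*)=E\,Wg(W)$ for all Lipschitz $g$. Let $F$ and $F^*$ be the distribution functions of $W$ and $W^*$. Applying (\ref{stein}) to $g(\cdot)=(\cdot-x)^+$ gives $P(W>x+\delta)\le P(W^*>x)\le P(W>x-\delta)$ for all $x$, that is,
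\begin{equation}\label{sandwich}
F^*(x-\delta)\le F(x)\le F^*(x+\delta)\,.
\end{equation}
Therefore $|F-F^*|\le\delta/2$. Fix $z$ and let $g$ be the bounded solution of $g'(x)-xg(x)=1_{\{x\le z\}}-\Phi(z)$. By Lemma~2.3 of \cite{cgs11}, $g$ is Lipschitz and $G(x)=xg(x)$ is increasing, with total increase at most $1$. Hence
\[
|F^*(z)-\Phi(z)|=|EG(W)-EG(W^*)|=\Big|\int(F^*-F)\dd G\Big|\le\frac\delta2\,.
\]
Inserting this in (\ref{sandwich}) and using $\varphi\le1/\sqrt{2\pi}$ proves (iii).

To show optimality take $\epsilon=1$. For $\lambda>0$ and $0<\eta\le1$ the functions
\[
r_\eta(x)=\frac{\sqrt{x^2+\eta}+x}{2\lambda}\,,\qquad
\frac1{r_\eta(x)}=\frac{2\lambda}{\eta}\Big(\sqrt{x^2+\eta}-x\Big)
\]
are convex. Define $h(x)=e^{-x/\eta}/\eta$ on $[0,1)$ and extend it to $\mathbb{R}$ by $h(x-1)=r_\eta(x)h(x)$. Then both ratios $h(x\pm1)/h(x)$ are convex. For $0\le\theta<1$ and $k\ge1$,
\[
\frac{h(\theta+k)}{h(\theta)}\le\frac{\lambda^k}{k!}\,,\qquad
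\frac{h(\theta-k)}{h(\theta)}\le\prod_{j=0}^{k-1}r_1(1-j)\,.
\]
Both bounds decay faster than exponentially in $k$, locally uniformly in $\lambda$. As $\theta,\eta\downarrow0$ the two ratios tend to $\lambda^k/k!$ and $0$, respectively. Thus $h$ can be normalized to a density whose moment generating function converges as $\eta\downarrow0$, locally uniformly in $\lambda$, to that of the Poisson distribution with mean $\lambda$. The moments converge as well. The variance is continuous in $\lambda$, so we can choose $\lambda=\lambda_\eta\to\delta^{-2}$ for which it equals $\delta^{-2}$. The standardized limit has third moment $\delta$ and cumulant generating function $(e^{\delta t}-1-\delta t)/\delta^2$. So these densities and their reflections approach all the bounds in (i) and (ii).
\end{proof}

Recall that $f$ has gap $\epsilon>0$ if $f(x+y)/f(x)$ is convex in $x$ whenever $|y|\ge\epsilon$. It then has every larger gap too. This property can be expressed as a two point condition on $s=V'$.

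\begin{lemma}\label{l2}
The density $f$ has gap $\epsilon$ if and only if $V$ has a locally Lipschitz derivative $s$ and
\begin{equation}\label{twopoint}
|s'(b)-s'(a)|\le\big(s(b)-s(a)\big)^2
\end{equation}
whenever $b-a\ge\epsilon$ and $s$ is differentiable at $a$ and $b$. In this case
\begin{equation}\label{mono}
s(a)<s(b)\qquad\text{whenever } b-a\ge\epsilon\,.
\end{equation}
\end{lemma}

\begin{proof}
Assume that $f$ has gap $\epsilon$. Following \cite{jk22}, integrate the ratios with respect to $y$, here over $[\epsilon,\infty)$. This shows that $P(X>x+\epsilon)/f(x)$ is a positive finite convex function, so $f$ is continuous. Consequently the convex functions $e^{\pm u_y}$ are locally bounded, uniformly in $y\in[\epsilon,2\epsilon]$. The same then holds for $u_y'$ and, by Lemma~\ref{l1}, for $u_y''$. Now
\[
\epsilon V(x)=\int_{x+\epsilon}^{x+2\epsilon}V(t)\dd t-\int_\epsilon^{2\epsilon}u_y(x+y/2)\dd y\,.
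\]
The first integral has derivative $u_\epsilon(x+3\epsilon/2)$, so both integrals have locally Lipschitz derivatives. Since $u_y'(x)=s(x+y/2)-s(x-y/2)$, the other assertions, including the converse, follow from Lemma~\ref{l1} with $y=b-a$.
\end{proof}

Let $\gamma_f$ be the normal density with mean $\mu$ and variance $\sigma^2$, and define
\begin{equation}
D(f)=\int f\log\frac f{\gamma_f}\,,\qquad
\Delta(\delta)=\sup\{D(f):\ f\text{ has gap }\delta\sigma\}\,.
\end{equation}
Affine changes of variable affect neither $D(f)$ nor the ratio of the gap to $\sigma$. The function $\Delta$ is nondecreasing. The next lemma serves for both the upper and the lower bound near $\delta=0$.

\begin{lemma}\label{l3}
Let $q$ be $1$-Lipschitz with $q(0)=0$. Assume that $f$ has gap $\eta$, that $|s(0)|\le C\eta$, and that
\begin{equation}\label{local}
|s'(x)-1-\eta q(x)|\le C\eta^2(1+x^2)\qquad\text{for almost all }|x|\le\eta^{-1/4}.
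\end{equation}
Then, as $\eta\downarrow0$ and with constants depending only on $C$,
\[
\sigma=1+O(\eta)\,,\qquad D(f)\le\frac{\eta^2}{12}+O(\eta^3)\,.
\]
If $q(x)=x$, then $D(f)=\eta^2/12+O(\eta^3)$.
\end{lemma}

\begin{proof}
Define $\psi$ by $\psi''=q$, $\psi(0)=0$ and $\psi'(0)=s(0)/\eta$, so that $|\psi(x)|\le C|x|+|x|^3/6$. Let $c_0,c_1,\ldots$ be its coefficients with respect to the orthonormal Hermite polynomials $1,x,(x^2-1)/\sqrt2,\ldots$ in $L^2(\varphi)$. Put $L=\eta^{-1/4}$. On $[-L,L]$ we have $\eta\psi=O(\eta^{1/4})$ and
\[
V(x)=V(0)+\frac{x^2}2+\eta\psi(x)+O\big(\eta^2(1+x^4)\big)\,.
\]
For small $\eta$ we also have $s(L-1)\ge1$ and $s(1-L)\le-1$. By (\ref{mono}), $s\ge1$ on $[L,\infty)$ and $s\le-1$ on $(-\infty,-L]$. Hence
\[
f(x)\le f(0)\,e^{-L^2/3-(|x|-L)}\qquad\text{for }|x|\ge L\,.
\]
From $\int f=1$ we obtain $\sqrt{2\pi}f(0)=1+\eta c_0+O(\eta^2)$. Thus $\{|x|>L\}$ contributes $O(\eta^3)$ to the integrals below, while
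\begin{equation}\label{expansion}
\frac{f(x)}{\varphi(x)}=1-\eta(\psi(x)-c_0)+O\big(\eta^2(1+x^6)\big)\qquad\text{for }|x|\le L\,.
\end{equation}
It follows that $\mu=-\eta c_1+O(\eta^2)$ and $\sigma^2=1-\sqrt2\,\eta c_2+O(\eta^2)$. Since $v\log v-v+1=(v-1)^2/2+O(|v-1|^3)$, it also follows that
\[
\int f\log\frac f\varphi=\frac{\eta^2}2\sum_{k\ge1}c_k^2+O(\eta^3)\,.
\]
Therefore
\[
D(f)=\int f\log\frac f\varphi-\frac{\mu^2+\sigma^2-1-\log\sigma^2}2=\frac{\eta^2}2\sum_{k\ge3}c_k^2+O(\eta^3)\,.
\]
Gaussian integration by parts and Parseval's identity give
\[
6\sum_{k\ge3}c_k^2\le\sum_{k\ge3}k(k-1)(k-2)c_k^2=\int(\psi''')^2\varphi=\int(q')^2\varphi\le1\,.
\]
When $q(x)=x$, the function $\psi$ is a cubic polynomial and both inequalities are equalities.
\end{proof}

\begin{theorem}\label{t2}
$\Delta(\delta)=\delta^2/12+O(\delta^3)$ as $\delta\downarrow0$.
\end{theorem}

\begin{proof}
For the upper bound let $f$ have gap $\epsilon=\delta\sigma$. Translate it so that $u_\epsilon(0)=0$, and put $\eta=\sqrt{\epsilon u_\epsilon'(0)}$. This number is unchanged by rescaling.

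We first check that $\eta$ is small. Rescale so that $\epsilon=1$. By (\ref{growth}) with $\beta=0$ and $\tau=\eta^{-2}$, we have $f(x\pm1)\le f(x)/2$ when $\pm x\ge\eta^{-2}$. Hence $P(|X|>\eta^{-2}+k)\le2^{-k}$ for $k=0,1,\ldots$, and so $1/\delta=\sigma\le\eta^{-2}+3$. Thus $\eta\to0$ as $\delta\to0$, uniformly in $f$.

Now rescale so that $\epsilon=\eta$, which makes $u_\eta'(0)=\eta$. The average of $s'$ over $[x-\eta/2,x+\eta/2]$ is $m(x)=u_\eta'(x)/\eta$. By Lemma~\ref{l1}, $q=(1-1/m)/\eta$ is $1$-Lipschitz, and $q(0)=0$. For $|x|\le1/(2\eta)$ we therefore have $m(x)\le2$ and
\[
m(x)=\frac1{1-\eta q(x)}=1+\eta q(x)+O(\eta^2x^2)\,.
\]
If $|x|\le\eta^{-1/4}$ and $\eta\le y\le2\eta$, then (\ref{mono}) and the bound on $m$ give
\[
0<s(x+y)-s(x)<s(x+3\eta)-s(x)\le6\eta\,.
\]
Averaging (\ref{twopoint}) over these $y$ yields $|s'(x)-m(x+3\eta/2)|\le36\eta^2$ for almost all such $x$. So (\ref{local}) holds with an absolute constant. Since $V(-\eta/2)=V(\eta/2)$, the function $s$ vanishes somewhere in $(-\eta/2,\eta/2)$, whence $s(0)=O(\eta)$. Lemma~\ref{l3} now gives $\delta=\eta/\sigma=\eta+O(\eta^2)$ and $D(f)\le\delta^2/12+O(\delta^3)$.

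For the lower bound let $\eta>0$ and $\kappa=\eta e^{-2\eta^2}$, and let $f$ be the density determined by
\begin{equation}\label{example}
s(0)=0\,,\qquad s'(x)=\frac1{\max(1-\kappa x,\,1/2)}\,.
\end{equation}
It exists because $V$ is strictly convex and has a minimum. We have $0<s'\le2$ and $|s''|\le\kappa(s')^2$ almost everywhere, so $\log s'$ is $2\eta$-Lipschitz. Let $b-a\ge\eta$. Each $x\in[a,b]$ lies in a subinterval of length $\eta$, and hence $s(b)-s(a)\ge\eta e^{-2\eta^2}s'(x)=\kappa s'(x)$. Therefore
\[
|s'(b)-s'(a)|\le\int_a^b\kappa s'(x)^2\dd x\le\big(s(b)-s(a)\big)^2\,,
\]
and $f$ has gap $\eta$ by Lemma~\ref{l2}. Lemma~\ref{l3} applies with $q(x)=x$ and gives $\sigma=1+O(\eta)$ and $D(f)=\eta^2/12+O(\eta^3)$. If $\eta=\delta-C'\delta^2$ with a large enough constant $C'$, then $\eta\le\delta\sigma$ for small $\delta$. Hence $\Delta(\delta)\ge\delta^2/12-O(\delta^3)$.
\end{proof}

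We turn to large gaps. In the next two lemmas $f$ has gap $1$ and is translated so that $u=u_1$ vanishes at $0$. We write $w=1/u'$ and call $(\alpha,\beta,\tau)$ a \emph{pinch} if
\begin{equation}
\alpha,\beta\ge0\,,\qquad\alpha+\beta\le1\,,\qquad w(-\alpha)\le\tau\,,\qquad w(\beta)\le\tau\,.
\end{equation}
A high peak of $f$ produces a pinch with small $\tau$, and such a pinch will be seen to limit the variance.

\begin{lemma}\label{l4}
The supremum $M$ of $f$ is finite. If $M\ge5$, then there is a pinch with $\tau=5/M$.
\end{lemma}

\begin{proof}
Since $u$ is increasing and $u(0)=0$, we have $f(x+1)<f(x)$ for $x>-1/2$ and $f(x-1)<f(x)$ for $x<1/2$. So $M$ is attained in $[-1/2,1/2]$. By Rolle's theorem $s$ has a zero in this interval.

Put $B=M/5\ge1$ and suppose that $u'\le B$ on $[z-1/2,z+1/2]$ for some $|z|\le1/2$. Then $s(x)<s(x+1)\le s(x)+B$ for $x\in[z-1,z]$. For these $x$, (\ref{mono}) also gives
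\[
s(z-1)<s(x+1)\,,\qquad s(x)<s(z+1)\le s(z-1)+2B\,.
\]
Hence $s$ stays between $s(z-1)-B$ and $s(z-1)+3B$ on $[z-1,z+1]$. This interval contains $[-1/2,1/2]$, so $|s|\le4B$ on $[-1/2,1/2]$. We obtain the contradiction
\[
1\ge M\int_0^{1/2}e^{-4Bt}\dd t=\frac54\big(1-e^{-2B}\big)>1\,.
\]
Thus every closed interval of length $1$ containing $0$ has a point at which $w<\tau=1/B$. Let $\alpha$ and $\beta$ be the least nonnegative numbers with $w(-\alpha)\le\tau$ and $w(\beta)\le\tau$. Either both are zero or $w\ge\tau$ on $[-\alpha,\beta]$. In both cases $\alpha+\beta<1$.
\end{proof}

\begin{lemma}\label{l5}
If $(\alpha,\beta,\tau)$ is a pinch and $\tau\le1/5$, then for $|\theta|\le1$,
\begin{equation}\label{key}
H(\theta):=\theta^2-\theta\tanh\frac{u(\theta)}2\le2\tau\theta^2-\frac{|\theta|^3(1-|\theta|)}4\,.
\end{equation}
\end{lemma}

\begin{proof}
By reflection it suffices to show, for $0<\theta\le1$, that
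\[
\tanh\frac{u(\theta)}2\ge\theta(1-2\tau)+\frac{\theta^2(1-\theta)}4\,.
\]
If $\theta\ge\beta$, then (\ref{growth}) and the inequality $1/a\ge2-a$ for $a>0$ give
\[
\tanh\frac{u(\theta)}2\ge\frac\theta{\theta+2\tau}\ge\theta(1-2\tau)+\theta(1-\theta)\,,
\]
which is enough. Let $\theta<\beta$ and $c=(\beta-\alpha)/2$. For $t\in[0,\theta]$,
\[
w(t)\le\tau+\min(t+\alpha,\beta-t)\le\tau+\tfrac12-|t-c|\,.
\]
The integral of the reciprocal of the last expression over an interval of length $\theta$ is least when the interval is centered at $c$. So $u(\theta)\ge-2\log(1-v)$, where $v=\theta/(1+2\tau)$. Hence
\[
\tanh\frac{u(\theta)}2\ge\frac{1-(1-v)^2}{1+(1-v)^2}=v+\frac{v^2(1-v)}{1+(1-v)^2}\ge v+\frac{v^2(1-v)}2\,.
\]
To finish, use $\theta(1-2\tau)\le v\le\theta$ and $v^2\ge\theta^2/2$.
\end{proof}

\begin{theorem}\label{t3}
$\Delta(\delta)$ is finite if and only if $\delta\le2$. More precisely:
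\begin{description}
\item{\rm(i)} There is an absolute constant $M_0$ such that $\sup f\le M_0/\sigma$ for every $f$ with gap $2\sigma$.
\item{\rm(ii)} For each $\delta>2$ there is a sequence of densities with gap $\delta\sigma$ along which $D(f)\to\infty$ and $\frac12\int|f-\gamma_f|\to1$.
\end{description}
\end{theorem}

\begin{proof}
Since $D(f)=\frac12\log(2\pi e\sigma^2)+\int f\log f$, part (i) gives $\Delta(2)\le\log(\sqrt{2\pi e}\,M_0)$. So it suffices to prove (i) and (ii).

For (ii), fix $\epsilon\in(2,\delta)$ and let $f$ be proportional to $\exp(-N(x^2-1)^2)$. For $y\ge\epsilon$ and $\kappa=y^2/4-1$,
\[
u_y'(x)=4Ny(3x^2+\kappa)\,,\qquad u_y''(x)=24Nyx\,.
\]
We have $(3x^2+\kappa)^2\ge\kappa\cdot2\sqrt{3\kappa}\,|x|\ge3\kappa^{3/2}|x|$. So, by Lemma~\ref{l1}, $f$ has gap $\epsilon$ as soon as $4N(\epsilon^2/4-1)^{3/2}\ge1$. As $N\to\infty$, the distribution tends to the uniform distribution on $\{-1,1\}$, while $\mu=0$ and $\sigma\to1$. Eventually $\epsilon\le\delta\sigma$. There are sets whose probability tends to $1$ under $f$ and to $0$ under $\gamma_f$, and both limits in (ii) follow.

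Suppose that (i) fails. After rescaling and translating, there is a sequence of densities with gap $1$, variance $1/4$, $u(0)=0$ and $M=\sup f\to\infty$. We suppress the index. Limits are taken along this sequence, and assertions are meant for all sufficiently late terms.

Put $\rho(\theta)=f(\theta-\frac12)+f(\theta+\frac12)$. Then $f(\theta-\frac12)-f(\theta+\frac12)=\rho(\theta)\tanh(u(\theta)/2)$. Pairing the points $\theta\pm\frac12$ gives, for every real $b$,
\begin{equation}\label{pair}
\int_{b-3/2}^{b+1/2}\Big(x^2-\frac14\Big)f(x)\dd x=\int_{b-1}^bH\rho\,,\qquad\int_{b-1}^b\rho\le1\,.
\end{equation}

\medskip\noindent\emph{Step 1: the distribution tends to the uniform distribution on $\{-\frac12,\frac12\}$.}
Take the pinch of Lemma~\ref{l4}, for which $\tau\to0$. By (\ref{growth}), $\theta f(\theta+\frac12)\le\tau f(\theta-\frac12)$ for $\theta\ge\beta$. As $E|X|\le|\mu|+\frac12$,
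\begin{equation}\label{tail}
\int_{\beta+1/2}^\infty\Big(x^2-\frac14\Big)f(x)\dd x
\le\tau\int_\beta^\infty(\theta+1)f\Big(\theta-\frac12\Big)\dd\theta\le\tau(|\mu|+2)\,.
\end{equation}
The same bound holds for the integral over $(-\infty,-\alpha-\frac12]$, and hence for that over its subset $(-\infty,\beta-\frac32]$. Now $E(X^2-\frac14)=\mu^2$. Thus (\ref{key}) and (\ref{pair}) with $b=\beta$ give
\[
\mu^2+\frac14\int_{\beta-1}^\beta|\theta|^3(1-|\theta|)\rho(\theta)\dd\theta\le\tau(2|\mu|+6)\,.
\]
It follows that $\mu$, the last integral and the two tail integrals all tend to $0$. So the distance from $X$ to $\mathbb{Z}+\frac12$ tends to $0$ in probability. The negative part of $X^2-\frac14$ is bounded and therefore tends to $0$ in mean. Since $E(X^2-\frac14)\to0$, we conclude that
\[
\omega^2:=E\big(|X|-\tfrac12\big)^2\le E\big|X^2-\tfrac14\big|\to0\,.
\]
Because $\mu\to0$, also $P(X>0)\to\frac12$.

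\medskip\noindent\emph{Step 2: every pinch has $\tau\ge\omega/17$, and $w(0)>1/8$.}
By Chebyshev's inequality, each of the two intervals $\{|x\pm\frac12|\le2\omega\}$ has probability at least $1/5$. So each contains a point at which $f\ge1/(20\omega)$. On either side of such a point, within distance $60\omega$, there is a point at which $f\le1/(60\omega)$. As $\log3>1$, the mean value theorem gives $\theta_1<\theta_2$ in $[-62\omega,62\omega]$ with
\begin{equation}\label{slopes}
s\big(\theta_1-\tfrac12\big)\le-\frac1{60\omega}\,,\qquad s\big(\theta_2-\tfrac12\big)\ge\frac1{60\omega}\,,
\end{equation}
and there is a similar pair of points near $\frac12$. By (\ref{mono}), $\pm s(x)\ge1/(60\omega)$ when $\pm x\ge\frac34$. Hence $f(x)\le e^{-1/(240\omega)}f(x\mp\frac14)$ when $\pm x\ge1$, and so $\int_{|x|>1}x^2f(x)\dd x=o(\omega^3)$. Using $E(X^2-\frac14)\ge0$ and (\ref{pair}) with $b=\frac12$, we get
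\begin{equation}\label{central}
\int_{-1/2}^{1/2}H\rho\ge-o(\omega^3)\,,\qquad\int_{-1/2}^{1/2}\theta^2\rho(\theta)\dd\theta=\omega^2-o(\omega^3)\,.
\end{equation}
By H\"older's inequality, $\int_{-1/2}^{1/2}|\theta|^3\rho(\theta)\dd\theta\ge(1-o(1))\omega^3$. Thus (\ref{key}) and (\ref{central}) show that any pinch with $\tau\le1/5$ satisfies $2\tau\omega^2\ge(\frac18-o(1))\omega^3$. This proves the first assertion.

If $w(0)\le1/8$, then (\ref{growth}) with $\beta=0$ gives $\tanh(|u(\theta)|/2)\ge|\theta|/(|\theta|+\frac14)$. Then $H(\theta)\le-\theta^2/3$ for $|\theta|\le\frac12$, which contradicts (\ref{central}).

\medskip\noindent\emph{Step 3: there is a pinch with $\tau=O(\omega^2)$.}
On $J=[-\frac1{16},\frac1{16}]$ we have $w\ge\frac1{16}$. So $0<u'\le16$ on $J$, and $|u''|\le256$ at the points of $J$ where $u''$ exists. Put $p(\theta)=s(\theta-\frac12)$, so that $s(\theta+\frac12)=p(\theta)+u'(\theta)$. Call $\theta\in J$ regular if $s$ is differentiable at both points $\theta\pm\frac12$. Almost every point of $J$ is regular. If $\theta<\theta'$ are regular and $|p(\theta')-p(\theta)|\le1$, then (\ref{twopoint}) with $a=\theta-\frac12$ and $b=\theta'+\frac12$ gives
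\[
|p'(\theta')-p'(\theta)|\le256+17^2=545\,.
\]
The function $p$ is continuous and the regular points are dense. So any two regular points $\theta,\theta'$ can be joined through regular points in at most $|p(\theta')-p(\theta)|+1$ steps, each of which changes $p$ by less than $1$. Therefore
\begin{equation}\label{chain}
|p'(\theta')-p'(\theta)|\le545\big(|p(\theta')-p(\theta)|+1\big)\qquad\text{for all regular }\theta,\theta'.
\end{equation}

By (\ref{slopes}), on some subinterval of $[-62\omega,62\omega]$ the function $p$ passes from $-1/(60\omega)$ to $1/(60\omega)$ while staying between these values. So there is a regular $\theta_0$ with
\[
|\theta_0|\le62\omega\,,\qquad|p(\theta_0)|\le\frac1{60\omega}\,,\qquad A:=p'(\theta_0)\ge\frac1{3720\,\omega^2}\,.
\]
Put $K=A/2000$. Then $|p(\theta_0)|+1=o(K)$, and (\ref{chain}) shows that $p'\ge A/2$ at every regular point at which $|p|\le K$. Consequently, within distance $4K/A=1/500$ of $\theta_0$, and thus inside $J$, the function $p$ takes the value $K$ on the right and the value $-K$ on the left. Hence there are $a\in J-\frac12$ and $b\in J+\frac12$ with
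\[
s(a)=K\,,\qquad s(b)\le16-K<0\,.
\]
Choose $z\in(a,b)$ with $s(z)=0$. By (\ref{mono}),
\[
u'\big(z+\tfrac12\big)=s(z+1)>K\,,\qquad u'\big(z-\tfrac12\big)=-s(z-1)>K-16\,.
\]
In particular neither of the points $z\pm\frac12$ is in $J$. Since $|z|<\frac12+\frac1{16}$, this forces $|z|<\frac12$. So $\big(\frac12-z,\frac12+z,1/(K-16)\big)$ is a pinch with $\tau=O(\omega^2)$. This contradicts Step~2 and proves (i).
\end{proof}

\section{Some discussion}
The remarks below concern the sharpness of the rates, the role of the hypotheses and some consequences.

\begin{remark}\label{r1}{\rm
By Theorem~\ref{t2} and Pinsker's inequality, a density with gap $\delta\sigma$ is within $\delta/\sqrt{24}+O(\delta^2)$ of $\gamma_f$ in total variation. The order $\delta$ cannot be improved, either here or in Theorem~\ref{t1}(iii). Indeed, the density (\ref{example}) satisfies (\ref{expansion}) with $\psi(x)=x^3/6$. This gives $\mu=-\eta/2+O(\eta^2)$ and $P(X\le0)=\frac12+\eta/(3\sqrt{2\pi})+O(\eta^2)$, so that
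\begin{equation}\label{median}
P(X\le\mu)=\frac12-\frac{\eta}{6\sqrt{2\pi}}+O(\eta^2)\,.
\end{equation}
We have not determined the best constants for these two distances. Nor does the proof of Theorem~\ref{t3} give the value of $\Delta(2)$, after which $\Delta$ jumps to infinity.
}\end{remark}

\begin{remark}{\rm
Would the two shifts $\pm\epsilon$ suffice in Theorems~\ref{t2} and~\ref{t3}? They would not. For each fixed $\delta>0$, the densities at the end of the proof of Theorem~\ref{t1} approach a Poisson distribution, so along them $D(f)\to\infty$. Shifts of both signs are needed throughout. For the Gumbel density $f(x)=\exp(-x-e^{-x})$, the ratio $f(x+y)/f(x)=\exp(-y+(1-e^{-y})e^{-x})$ is convex in $x$ for every $y>0$.
}\end{remark}

\begin{remark}{\rm
Remark~2 of \cite{jk22} states that for differentiable $f$ it is enough to have convexity for all $y$ near $0$. On the line, Theorem~\ref{t1}(iii) removes the differentiability assumption and requires fewer shifts. If the ratios are convex for $y=\pm\epsilon_k$, where $\epsilon_k\downarrow0$, then $X$ is normally distributed.
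}\end{remark}

\begin{remark}{\rm
It is proposed in \cite{jk22} that the characterization might lead to tests of normality. Theorem~\ref{t2} indicates which shifts matter when there are $n$ independent observations. If $f$ has gap $\delta\sigma$ and $n\delta^2\to0$, then $nD(f)\to0$, so asymptotically no test separates $f$ from $\gamma_f$. If instead $\delta\to0$ and $n\delta^2\to\infty$, then by (\ref{median}) there are densities with gap $\delta\sigma$ which are consistently separated from $\gamma_f$ by counting the observations below $\mu$. So, to exclude all detectable alternatives, convexity has to be verified down to shifts of order $\sigma/\sqrt n$.
}\end{remark}

\begin{remark}{\rm
Parts (i)--(iii) of Theorem~\ref{t1} remain true, with $\delta=1/\sigma$, for a mass function $(p_k)$ whose support is an interval of at least two integers on which both sequences $p_{k\pm1}/p_k$ are convex. Only two steps of the proof change.

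First, suppose that the support is unbounded above. The sequence $p_{k-1}/p_k$ cannot be nonincreasing. Indeed, it vanishes at the left endpoint of the support if there is one, and otherwise $(p_k)$ would be log-convex on $\mathbb{Z}$. Being convex, it therefore tends to infinity. The left tail is handled by reflection, so all exponential moments are finite.

Second, for $y=\pm1$ the sequence $r_k=p_{k-y}-p_k-y(k-\mu)p_k/\sigma^2$ satisfies $\sum r_k=\sum kr_k=0$. It is nonnegative off the support, and $r_k/p_k$ is convex on the support. Unless it vanishes, $\{k:r_k<0\}$ is a bounded interval $\{a,\ldots,b\}$, for the same reason as before. Subtracting from $g$ the affine function which agrees with it at $a-\frac12$ and $b+\frac12$ shows that $\sum r_kg(k)\ge0$ for convex $g$ of at most exponential growth. After standardization this is (\ref{stein}).

The convexity assumption says that
\[
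2p_{k-1}p_{k+1}^2\le p_k^2p_{k+1}+p_{k-1}p_kp_{k+2}
\]
and that the same holds for the reflected sequence. These inequalities were proved for sums of independent Bernoulli variables in \cite[Theorem~A.2 and Corollary~A.3]{hj16}. For such sums, that is, for generating polynomials with only real zeros, asymptotic normality is classical, see \cite{h67}, and the Berry--Esseen theorem gives the rate $1/\sigma$. The argument above derives the bound $0.9/\sigma$ from the two inequalities alone. They do not force the zeros to be real, as the mass function $(2,3,2)/7$ shows. They also hold for $p_k\propto\lambda^k/(k!)^\nu$, $k\ge0$, for all real $\lambda>0$ and $\nu\ge1$.
}\end{remark}

\begin{thebibliography}{99}
\bibitem{bcg13} Bobkov, S. G., Chistyakov, G. P. and G\"otze, F. (2013). Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. {\em Annals of Probability}, {\bf 41}, 2479--2512.

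\bibitem{bcg15} Bobkov, S. G., Chistyakov, G. P. and G\"otze, F. (2015). Stability of Cramer's characterization of normal laws in information distances. arXiv:1512.03571.

\bibitem{cgs11} Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). {\em Normal approximation by Stein's method}. Springer.

\bibitem{gi14} Goldstein, L. and I\c{s}lak, \"U. (2014). Concentration inequalities via zero bias couplings. {\em Statistics and Probability Letters}, {\bf 86}, 17--23.

\bibitem{gr97} Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. {\em Annals of Applied Probability}, {\bf 7}, 935--952.

\bibitem{h67} Harper, L. H. (1967). Stirling behavior is asymptotically normal. {\em Annals of Mathematical Statistics}, {\bf 38}, 410--414.

\bibitem{hj16} Hillion, E. and Johnson, O. (2016). Discrete versions of the transport equation and the Shepp--Olkin conjecture. {\em Annals of Probability}, {\bf 44}, 276--306.

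\bibitem{jk22} Jacobovic, R. and Kella, O. (2022). A characterization of normality via convex likelihood ratios. arXiv:2110.14173.

\bibitem{klr73} Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). {\em Characterization problems in mathematical statistics}. Wiley.

\bibitem{kn63} Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. {\em Pacific Journal of Mathematics}, {\bf 13}, 1251--1279.
\end{thebibliography}

\end{document}
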